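\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\y}{\bm{y}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Epr}{ESBF^{\mathrm{prior}}_{\ell k}}
\newcommand{\Epo}{ESBF^{\mathrm{post}}_{\ell k}}

\title{\bf Consistency of stochastic Bayes factors:\\ what holds, what fails, and why}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic Bayes factor (SBF) is a Bayes factor evaluated on replicated data. The main theorem of Egidi and Ntzoufras (2026) makes four assertions about its expected value in large samples. That theorem cannot be proved at full strength, because one assertion is false: the posterior-predictive expectation need not vanish when the model in the denominator is true. In Gaussian examples satisfying all the hypotheses, it equals one at every sample size.

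We give a short proof of the other three assertions, with their implicit provisos made explicit. The argument applies Laplace's formula at sample sizes $n$ and $2n$ and divides. It also repairs the false assertion: under either model, the SBF is consistent in distribution, and so is its average over a fixed number of replications. A separate result identifies the actual limit of the expectation as a ratio of two prior densities.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Bayes factor \citep[BF;][]{kass} compares two models $\M_\ell$ and $\M_k$ through the ratio $BF_{\ell k}(\y)$ of their marginal likelihoods at the data $\y=(y_1,\dots,y_n)$. Its sampling variability can be assessed by recomputing it on replications $\y^*$. \citet{garcia} drew these from the prior-predictive distribution, while \citet{robert} argued for the posterior-predictive one. \citet{egidi}, hereafter EN, call the resulting random variable the \emph{stochastic Bayes factor} (SBF), and its mean the \emph{expected SBF} (ESBF).

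EN call the ESBF consistent if it tends to infinity when $\M_\ell$ is true and to zero when $\M_k$ is true. Their Theorem~1 assumes posterior consistency and Laplace's approximation. Its four assertions, and our findings on each, are as follows.

\begin{enumerate}
\item \emph{Prior-predictive replications, $\M_\ell$ true: the ESBF diverges.} We prove this. Since this ESBF does not involve a true parameter value, we take the hypotheses to hold on a set of positive prior probability.

\item \emph{Prior-predictive replications, $\M_k$ true: the ESBF does not vanish.} For models with a common support it equals one. This is Turing's identity \citep{good,okada}. Some condition on the supports is necessary.

\item \emph{Posterior-predictive replications, $\M_\ell$ true: the ESBF diverges.} We prove the stronger statement that the SBF itself diverges.

\item \emph{Posterior-predictive replications, $\M_k$ true: the ESBF vanishes.} \textbf{This is false}, for nested and for non-nested models. We prove that the SBF itself tends to zero, although its mean need not.
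\end{enumerate}

The proof in EN is deferred to a supplement which we have not seen, and we know of no other proof. Our counterexamples concern the statement. Our positive results use Laplace's approximation only in probability and only under the true distribution. No approximation is integrated against the unbounded BF, so no control of its tails is needed.

The ingredients are classical. The expansion of the marginal likelihood can be found in \citet{clarke}, and the consistency of the observed BF is reviewed by \citet{chib}. Our passage from observed to replicated data is Le Cam's contiguity argument \citep[Lemma~6.4]{vaart}, which we write out. That some BFs have mean one at every point of a composite null model is well known in the theory of e-values \citep{grunwald}.

Section~\ref{sec:def} fixes the notation and Section~\ref{sec:prop} states the results. Section~\ref{sec:ex} contains the counterexamples and Section~\ref{sec:disc} a short discussion. The remaining proofs are in the Appendix.

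\section{Definition of expected stochastic Bayes factors}
\label{sec:def}

Under $\M_j$, $j\in\{\ell,k\}$, the observations are iid with density $p_j(\cdot\,|\,\theta)$, and $\theta\in\Theta_j\subseteq\mathbb{R}^{d_j}$ has a proper prior $\Pi_j$. We write $m_j$ for the marginal likelihood of a sample of any size, so that $BF_{\ell k}=m_\ell/m_k$. Integrals over data are taken with respect to the dominating measure. The models have a \emph{common support} if all their densities are positive on the same set.

Throughout, $\M_\tau$ is the true model and $\M_\sigma$ its rival, so $\{\tau,\sigma\}=\{\ell,k\}$. A replication $\y^*$ has size $n$. Its prior-predictive density is $m_\tau(\y^*)$, and its posterior-predictive density is
\begin{equation}
m_\tau(\y^*|\,\y)=\frac{m_\tau(\y,\y^*)}{m_\tau(\y)} .
\label{eq:ppd}
\end{equation}
The two expected SBFs are
\begin{equation}
\begin{aligned}
\Epr&=\int BF_{\ell k}(\y^*)\,m_\tau(\y^*)\,d\y^*,\\
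\Epo&=\int BF_{\ell k}(\y^*)\,m_\tau(\y^*|\,\y)\,d\y^* .
\end{aligned}
\label{eq:esbf}
\end{equation}
The algorithm of EN estimates the second one from $T$ posterior-predictive replications:
\begin{equation}
\widehat{ESBF}_{\ell k}=\frac1T\sum_{t=1}^T BF_{\ell k}(\y^{*(t)}).
\label{eq:mc}
\end{equation}

EN do not specify a mode of convergence. As in \citet{liang}, whom they cite for the notion of consistency, limits of random quantities are taken in probability. They also leave implicit that the true model must be distinguishable from its rival. Some such requirement is unavoidable, since identical models give $BF_{\ell k}\equiv1$. We adopt the usual one.

\begin{defn}[True model]
\label{def:true}
The model $\M_\tau$ is true at $\theta^0\in\Theta_\tau$ if the data are iid with density $p_0=p_\tau(\cdot\,|\,\theta^0)$ and either
\begin{itemize}
\item[(a)] some neighborhood of $p_0$ contains no density of $\M_\sigma$; or
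\item[(b)] $p_0$ also belongs to $\M_\sigma$, and $d_\sigma>d_\tau$.
\end{itemize}
\end{defn}

Neighborhoods may be weak, Hellinger or total variation ones, provided the same choice is made in condition (i) below.

\section{Large-sample properties of stochastic Bayes factors}
\label{sec:prop}

\subsection{Consistency of SBFs}
\label{sec:cons}

We work under the two conditions of EN.
\begin{itemize}
\item[(i)] \emph{Weak posterior consistency.} On the combined parameter and model space, where both models have positive prior probability, the posterior probability of each neighborhood of $p_0$ tends to one almost surely.

\item[(ii)] \emph{Laplace's approximation.} Each model $\M_j$ that contains $p_0$ is regular at $p_0$ and satisfies
\[
m_j(\y)=p_j(\y|\hat\theta_j)\,\pi_j(\hat\theta_j)\,(2\pi/n)^{d_j/2}\,|I_j(\hat\theta_j)|^{-1/2}\{1+o_P(1)\},
\]
where $\hat\theta_j$ is the maximum likelihood estimator, $\pi_j$ the prior density and $I_j$ the Fisher information.
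\end{itemize}

``Regular'' refers to the standard conditions for Laplace's method, which EN also invoke. The parameter value $\theta_j^0$ that gives $p_0$ is an interior point. Near it, the log-likelihood is twice continuously differentiable, $\pi_j$ is continuous and positive, and $I_j$ is continuous and positive definite. The score $s_j$ at $\theta_j^0$ has mean zero and variance $I_j^0=I_j(\theta_j^0)$. The average observed information tends to $I_j^0$ uniformly on shrinking neighborhoods of $\theta_j^0$, and $\Delta_j=\sqrt n(\hat\theta_j-\theta_j^0)$ is bounded in probability.

We need a single consequence of (ii). Put $Z_j(\y)=(nI_j^0)^{-1/2}\sum_i s_j(y_i)$. Taylor expansions of the score and of the log-likelihood about $\hat\theta_j$ give
\[
Z_j(\y)=(I_j^0)^{1/2}\Delta_j+o_P(1),\qquad
\log\frac{p_j(\y|\hat\theta_j)}{p_0(\y)}=\tfrac12\Delta_j^{\top}I_j^0\Delta_j+o_P(1).
\]
Hence, for a constant $C_j>0$,
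\begin{equation}
R_j(\y):=\frac{m_j(\y)}{p_0(\y)}=C_j\,n^{-d_j/2}\exp\Big\{\tfrac12\|Z_j(\y)\|^2+o_P(1)\Big\}.
\label{eq:lap}
\end{equation}

The following is the corrected form of Theorem~1 of EN.

\begin{thm}
\label{thm:main}
Assume that $\M_\tau$ is true at $\theta^0$ and that (i) and (ii) hold.
\begin{itemize}
\item[(I)] If $\tau=\ell$ and the assumptions hold for a set of values $\theta^0$ of positive prior probability, then $\Epr\to\infty$. If $\tau=k$ and the models have a common support, then $\Epr=1$ for every $n$.

\item[(II)] For either value of $\tau$ and every $c>0$, posterior-predictive replications satisfy
\begin{equation}
\Pr\big(BF_{\tau\sigma}(\y^*)>c\;\big|\;\y\big)\longrightarrow1 .
\label{eq:dist}
\end{equation}
Consequently $\Epo\to\infty$ if $\tau=\ell$. Moreover, for fixed $T$, the estimator \eqref{eq:mc} tends to infinity if $\tau=\ell$ and to zero if $\tau=k$.

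\item[(III)] There are nested pairs and non-nested pairs of models for which the assumptions hold with $\tau=k$ at every $\theta^0\in\Theta_k$, and yet $\Epo=1$ for every $n$ and every $\y$.
\end{itemize}
\end{thm}

Parts (I) and (II) are proved in Appendix~\ref{app:main}, and part (III) in Section~\ref{sec:gauss}.

\begin{rem}[Interpretation]
EN read their theorem as an asymmetry between the two kinds of replication. Theorem~\ref{thm:main} shows that the relevant distinction is between the distribution of the SBF and its mean. The distribution concentrates on the correct side under either model. This also holds for prior-predictive replications, by \eqref{eq:fatou} below, if the assumptions hold at prior-almost every $\theta^0$. Under $\M_k$, the mean can be kept away from zero in both schemes by rare replications with very large BFs.
\end{rem}

\begin{rem}[Role of the conditions]
\label{rem:cond}
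Definition~\ref{def:true}(a)--(b) and condition (i) serve only to show that the observed BF is consistent. Parts (I) and (II) therefore hold whenever $BF_{\tau\sigma}(\y)\to\infty$ and the true model satisfies \eqref{eq:lap}. In case (a) with weak neighborhoods, condition (i) can be dropped and a single value $\theta^0$ suffices in part (I); see Appendix~\ref{app:weak}.

The support condition in part (I) cannot simply be omitted. If $\M_\ell$ is $\N(\theta,1)$ and the true model $\M_k$ is exponential, then $\Epr=\int_{\{m_k>0\}}m_\ell=\int\Phi(\theta)^n\,\Pi_\ell(d\theta)\to0$, where $\Phi$ is the standard normal distribution function.
\end{rem}

\subsection{Limit of the posterior-predictive ESBF}
\label{sec:limit}

It remains to ask when the fourth assertion of EN does hold. The next result answers this under further conditions, and is not needed for Theorem~\ref{thm:main}. When $\M_k$ is fitted to data from $p_\ell(\cdot\,|\,\eta)$, its posterior typically settles at a point $\gamma(\eta)\in\Theta_k$. The push-forward $\gamma\#\Pi_\ell$ is then a second prior on $\Theta_k$, and the ESBF compares it with $\Pi_k$.

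\begin{thm}
\label{thm:limit}
Let $\tau=k$. Suppose that the models have a common support, that $\Theta_k$ is open with $d_k\geq1$, and that $\Pi_k$ has a Lebesgue density. Assume also the following.
\begin{itemize}
\item[(iii)] Some estimator $\tilde\theta_n$ is consistent under $\M_k$, uniformly on compact subsets of $\Theta_k$.
\item[(iv)] There is a measurable map $\gamma:\Theta_\ell\to\Theta_k$ such that, for $\Pi_\ell$-almost every $\eta$, the law of $\sqrt n\{\vartheta_n-\gamma(\eta)\}$ converges in total variation. Here $\vartheta_n$ is obtained by drawing $\y^*\sim p_\ell(\cdot\,|\,\eta)$ and then $\vartheta_n\sim\Pi_k(\cdot\,|\,\y^*)$.
\end{itemize}
Let $\rho$ be the density, with respect to $\Pi_k$, of the absolutely continuous part of $\gamma\#\Pi_\ell$. Then
\[
\Epo\longrightarrow\rho(\theta^0)
\]
in probability under the joint law $\theta^0\sim\Pi_k$, $\y\sim p_k(\cdot\,|\,\theta^0)$. In particular, $\Epo\to0$ in this sense if and only if $\gamma\#\Pi_\ell$ and $\Pi_k$ are mutually singular.
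\end{thm}

The proof is in Appendix~\ref{app:limit}.

\begin{rem}[Related constructions]
Condition (iv) is of the type supplied by the Bernstein--von Mises theorem under misspecification \citep{kleijn}, with $\gamma$ the Kullback--Leibler projection. We verify it directly in Section~\ref{sec:loc}. Projected priors are discussed by \citet{consonni}. The proof rests on the observation that $\Epo$ is itself a BF between two priors on $\Theta_k$: an expected-posterior prior in the sense of \citet{perez}, and $\Pi_k$.
\end{rem}

\section{Applications}
\label{sec:ex}

\subsection{Gaussian means: proof of Theorem~\ref{thm:main}(III)}
\label{sec:gauss}

Let $y_i=(u_i,v_i)$, where $u_i\sim\N(\alpha,1)$ and $v_i\sim\N(\beta,1)$ are independent. Both models have the prior $\alpha\sim\N(0,1)$. The true model $\M_k$ sets $\beta=0$. The rival $\M_\ell$ either gives $\beta$ an independent $\N(0,1)$ prior (nested case) or sets $\beta=1$ (non-nested case). These are cases (b) and (a) of Definition~\ref{def:true}, respectively.

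The marginal likelihoods factorize as $m_j(\y)=a(\bm u)\,b_j(\bm v)$, where $a$ and $b_j$ are probability densities. Hence $BF_{\ell k}(\y)=b_\ell(\bm v)/b_k(\bm v)$. Under $\M_k$ the replication $\bm v^*$ has density $b_k$ whatever the value of $\alpha$, so
\[
\Epo=\int\frac{b_\ell(\bm v^*)}{b_k(\bm v^*)}\,b_k(\bm v^*)\,d\bm v^*=1
\qquad\text{for all $n$ and $\y$.}
\]

We now check the hypotheses. In the two cases, the observed BF is
\begin{equation}
(n+1)^{-1/2}\exp\Big\{\frac{n^2\bar v^2}{2(n+1)}\Big\}
\qquad\text{and}\qquad
\exp\{n\bar v-n/2\}.
\label{eq:gbf}
\end{equation}
Both tend to zero almost surely, because $n\bar v^2=O(\log\log n)$ by the law of the iterated logarithm. The posterior of $\alpha$ is $\N\big(n\bar u/(n+1),1/(n+1)\big)$. Thus the joint posterior concentrates almost surely on both the true model and the true parameter, which gives (i).

All the models are regular. Writing $\phi(\cdot\,;w)$ for the $\N(0,w)$ density, we have exactly
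\[
a(\bm u)=p(\bm u\,|\,\alpha=\bar u)\,(2\pi/n)^{1/2}\,\phi(\bar u;1+1/n).
\]
Laplace's formula replaces the last factor by $\phi(\bar u;1)$, with relative error $O(1/n)$ almost surely. The same applies to $b_\ell$ in the nested case, and the remaining factors involve no integration. So (ii) holds, and the approximation is valid for both models. \qed

\subsection{Nested linear regressions}

The same failure occurs in the $g$-prior regressions of EN (Section~5.1), although these have a fixed design rather than iid data. Let $\M_k\subset\M_\ell$ have $q_k<q_\ell<n-1$ regressors besides the intercept. Put $a=(n-q_\ell-1)/2$ and $b=(q_\ell-q_k)/2$, and let $V$ be the residual sum of squares of $\M_\ell$ divided by that of $\M_k$. The BF used there \citep{liang} is
\[
BF_{\ell k}=(1+g)^{a}(1+gV)^{-(a+b)} .
\]
At every parameter value of $\M_k$ we have $V\sim\mathrm{Beta}(a,b)$. The substitution $w=(1+g)v/(1+gv)$ gives
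\[
\frac{(1+g)^{a}}{(1+gv)^{a+b}}\,v^{a-1}(1-v)^{b-1}\,dv=w^{a-1}(1-w)^{b-1}\,dw,
\]
so the BF has mean one at each such value. Averaging over the posterior gives $\Epo=1$ for $\tau=k$.

\subsection{Non-nested models with different priors}
\label{sec:loc}

Let $\M_k$ be $\N(\theta,1)$ with $\theta\sim\N(0,1)$. Let $\M_\ell$ be any model with positive densities on $\mathbb R$ and finite variances, and let $\gamma(\eta)$ be the mean of $p_\ell(\cdot\,|\,\eta)$. The sample mean satisfies (iii). For (iv), write
\[
\sqrt n\{\vartheta_n-\gamma(\eta)\}=\sqrt n\Big\{\frac{n\bar y^*}{n+1}-\gamma(\eta)\Big\}+\sqrt{\frac{n}{n+1}}\;\xi ,
\]
with $\xi\sim\N(0,1)$ independent of $\y^*$. The first term is asymptotically normal. The density of the sum therefore converges pointwise to a normal density, and Scheff\'e's lemma gives (iv).

If $\M_\ell$ is a double exponential location family with a $\N(0,4)$ prior, Theorem~\ref{thm:limit} gives the limit $\frac12\exp\{3(\theta^0)^2/8\}$. The ESBF can thus favor the wrong model by an arbitrarily large factor. If instead $\M_\ell$ is a centered double exponential family with unknown scale, then $\gamma\equiv0$ and the limit is zero.

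\section{Discussion}
\label{sec:disc}

We have proved three of the four assertions in Theorem~1 of EN, and have refuted and replaced the fourth. Their algorithm selects models through tail probabilities and quantiles of the SBF, so the failure of the mean does not invalidate it. Indeed, \eqref{eq:dist} shows that the true model passes their dominance check under its own replications, with probability tending to one.

Two cautions remain. First, the limits in $n$ and $T$ do not commute. In Section~\ref{sec:gauss}, the estimator \eqref{eq:mc} tends to zero as $n\to\infty$ with $T$ fixed, and to one as $T\to\infty$ with $n$ fixed. \citet{okada} studies the same instability for prior-predictive averages.

Second, EN remark that $m_\tau(\y^*|\,\y)$ approaches $p_0(\y^*)$. For replications of size $n$ and $d_\tau\ge1$, the ratio of the two has instead the non-degenerate limit \eqref{eq:W}. This also affects their Theorem~2, according to which the two-sided predictive $p$-value of the true model exceeds $\epsilon\in(0,1/2)$ with limiting probability $1-2\epsilon$. Take the nested pair of Section~\ref{sec:gauss}, now with $\M_\ell$ true and $\beta>0$. The BF in \eqref{eq:gbf} increases with $|\bar v|$, and
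\[
\bar v^*\,|\,\y\sim\N\Big(\frac{n\bar v}{n+1},\ \frac1n+\frac1{n+1}\Big).
\]
Hence the posterior-predictive $p$-value $\Pr(|\bar v^*|\le|\bar v|\mid\y)$ tends to $1/2$, and the limiting probability is one. Such behavior of posterior-predictive $p$-values is known \citep{hjort}.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}, parts (I) and (II)}
\label{app:main}

\emph{The observed BF.} In case (a), condition (i) forces the posterior probability of $\M_\sigma$ to zero. In case (b), \eqref{eq:lap} gives $\log BF_{\tau\sigma}(\y)=\frac12(d_\sigma-d_\tau)\log n+O_P(1)$. In both cases $BF_{\tau\sigma}(\y)\to\infty$.

Fix $c>0$ and put $A_n=\{\y^*:BF_{\tau\sigma}(\y^*)>c\}$. Let $P$ be the law under which $(\y,\y^*)$ is an iid sample of size $2n$ from $p_0$. We have just shown that $P(A_n)\to1$.

\medskip\noindent
\emph{Part (I).} If the assumptions hold for every $\theta^0$ in a measurable set $G$, Fatou's lemma gives
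\begin{equation}
\liminf_n\int_{A_n}m_\tau(\y^*)\,d\y^*\ \ge\ \Pi_\tau(G).
\label{eq:fatou}
\end{equation}
For $\tau=\ell$ it follows that $\liminf_n\Epr\ge c\,\Pi_\ell(G)$, and $c$ is arbitrary. For $\tau=k$ and a common support, $\Epr=\int(m_\ell/m_k)\,m_k=1$.

\medskip\noindent
\emph{Part (II).} Let $Q$ be the law under which $\y$ is drawn from $p_0$ and then $\y^*$ from $m_\tau(\cdot\,|\,\y)$. By \eqref{eq:ppd}, the likelihood ratio of $Q$ to $P$ is
\[
W_n=\frac{m_\tau(\y^*|\,\y)}{p_0(\y^*)}=\frac{R_\tau(\y,\y^*)}{R_\tau(\y)} .
\]
(Set $W_n=0$ when $m_\tau(\y)=0$, an event of vanishing probability by \eqref{eq:lap}.) Apply \eqref{eq:lap} at sizes $2n$ and $n$, and note that $Z_\tau(\y,\y^*)=\{Z_\tau(\y)+Z_\tau(\y^*)\}/\sqrt2$. By the central limit theorem, $W_n$ converges in distribution under $P$ to
\begin{equation}
W=2^{-d_\tau/2}\exp\Big\{\tfrac14\|Z+Z^*\|^2-\tfrac12\|Z\|^2\Big\},
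\label{eq:W}
\end{equation}
where $Z$ and $Z^*$ are independent standard normal vectors. Given $Z$, this is the ratio of the $\N(Z,2\,\mathrm{Id})$ density to the $\N(0,\mathrm{Id})$ density, evaluated at $Z^*$. Hence $\E W=1$. For every $K>0$,
\[
Q(A_n)\ \ge\ \E_P[W_n1_{A_n}]\ \ge\ \E_P[\min(W_n,K)]-K\,P(A_n^c)\ \longrightarrow\ \E[\min(W,K)].
\]
Letting $K\to\infty$ gives $Q(A_n)\to1$. Since $Q(A_n)$ is the mean of $Q(A_n|\,\y)\le1$, this proves \eqref{eq:dist}.

If $\tau=\ell$, then $\Epo\ge c\,Q(A_n|\,\y)$ for every $c$, so $\Epo\to\infty$. Finally, all $T$ replications lie in $A_n$ with probability at least $1-T\,Q(A_n^c)\to1$. On that event, \eqref{eq:mc} exceeds $c$ if $\tau=\ell$ and is below $1/c$ if $\tau=k$. \qed

\subsection{Proof of the claim on weak neighborhoods in Remark~\ref{rem:cond}}
\label{app:weak}

This is the testing argument of \citet{schwartz}. By (a), there are $\delta>0$ and finitely many continuous functions $f_r$ with values in $[0,1]$ such that each density $p$ of $\M_\sigma$ has $|\int f_rp-\int f_rp_0|\ge2\delta$ for some $r$. Let $B_n$ be the event that $|n^{-1}\sum_if_r(y_i)-\int f_rp_0|<\delta$ for all $r$. Then $P(B_n)\to1$. By Hoeffding's inequality, $B_n$ has probability at most $e^{-2n\delta^2}$ under each density of $\M_\sigma$. Hence
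\[
\E_P[R_\sigma1_{B_n}]\le\int_{B_n}m_\sigma\le e^{-2n\delta^2},
\]
and so $R_\sigma=O_P(e^{-2n\delta^2})$. Together with \eqref{eq:lap} for $\M_\tau$, this shows that both $BF_{\tau\sigma}=R_\tau/R_\sigma$ and $R_\tau^2/R_\sigma$ diverge in probability, without use of (i). For $\tau=\ell$ we conclude that $\Epr\ge\E_P[R_\ell^2/R_k]\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}
\label{app:limit}

Draw successively
\[
\eta\sim\Pi_\ell,\qquad \y^*\sim p_\ell(\cdot\,|\,\eta),\qquad \vartheta_n\sim\Pi_k(\cdot\,|\,\y^*),\qquad \y\sim p_k(\cdot\,|\,\vartheta_n),
\]
and let $\tilde m$ be the resulting density of $\y$. By \eqref{eq:ppd} and \eqref{eq:esbf},
\begin{equation}
\Epo=\int\frac{m_\ell(\y^*)\,m_k(\y,\y^*)}{m_k(\y^*)\,m_k(\y)}\,d\y^*=\frac{\tilde m(\y)}{m_k(\y)} .
\label{eq:swap}
\end{equation}
Write $\gamma\#\Pi_\ell=\rho\,\Pi_k+\lambda$, where $\lambda$ is carried by a $\Pi_k$-null set $S$. Split $\tilde m=\tilde m_a+\tilde m_s$ into the contributions of the events $\{\gamma(\eta)\notin S\}$ and $\{\gamma(\eta)\in S\}$.

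\medskip\noindent
\emph{The absolutely continuous part.} Given $\eta$, let $H$ have the limit law in (iv). This law has a Lebesgue density, being a total variation limit of laws that do. By (iv) and dominated convergence, the total variation distance between the laws of $(\eta,\vartheta_n)$ and $(\eta,\gamma(\eta)+H/\sqrt n)$ tends to zero.

On the event $\{\gamma(\eta)\notin S\}$, the variable $\gamma(\eta)$ has sub-probability law $\rho\,\Pi_k$. On this event the pair $(\gamma(\eta),H)$ therefore has a Lebesgue sub-density $f(t,h)$, and $\gamma(\eta)+H/\sqrt n$ has sub-density $t\mapsto\int f(t-h/\sqrt n,h)\,dh$. Continuity of translations in $L^1$ and dominated convergence give
\[
\iint|f(t-h/\sqrt n,h)-f(t,h)|\,dt\,dh\longrightarrow0 .
\]
So the law of $\vartheta_n$ on this event tends to $\rho\,\Pi_k$ in total variation. Drawing $\y$ given the parameter cannot increase that distance, whence
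\[
\int\Big|\frac{\tilde m_a(\y)}{m_k(\y)}-\int\rho(\theta)\,\Pi_k(d\theta\,|\,\y)\Big|\,m_k(\y)\,d\y\longrightarrow0 .
\]
Under the joint law in the theorem, the inner integral is $\E[\rho(\theta^0)\,|\,\y]$. By (iii), $\theta^0$ is almost surely a function of the infinite data sequence. L\'evy's upward theorem then gives $\E[\rho(\theta^0)\,|\,\y]\to\rho(\theta^0)$, as in \citet{doob}. Thus $\tilde m_a/m_k\to\rho(\theta^0)$ in probability.

\medskip\noindent
\emph{The singular part.} Given $\varepsilon>0$, the singularity of $\lambda$ and $\Pi_k$ provides a continuous $\psi:\mathbb R^{d_k}\to[0,1]$ with $\int(1-\psi)\,d\lambda+\int\psi\,d\Pi_k<\varepsilon$. In the four-step scheme above, $\vartheta_n\to\gamma(\eta)$ in probability by (iv), and so $\tilde\theta_n(\y)\to\gamma(\eta)$ by (iii). Under $m_k$, the law of $\tilde\theta_n$ tends weakly to $\Pi_k$. Therefore
\begin{align*}
\int\min\Big(\frac{\tilde m_s}{m_k},1\Big)m_k
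&\le\int\{1-\psi(\tilde\theta_n)\}\,\tilde m_s+\int\psi(\tilde\theta_n)\,m_k\\
&\longrightarrow\int(1-\psi)\,d\lambda+\int\psi\,d\Pi_k<\varepsilon .
\end{align*}
Hence $\tilde m_s/m_k\to0$ in probability, and \eqref{eq:swap} gives the stated limit. That limit is zero exactly when $\rho=0$ $\Pi_k$-almost everywhere, that is, when $\gamma\#\Pi_\ell$ and $\Pi_k$ are mutually singular. \qed

\end{document}
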